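# Hidden convexity and global convergence for regularised problems with a Hadamard product term

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least squares problems whose unknown is the pixelwise product of two factors, each with its own quadratic regulariser. These biconvex problems can have exponentially many local minimizers. We show that they are convex in the product whenever one regulariser dominates the other, a condition that is read off the matrix entries. Under a strict form of this condition, a pixelwise exchange of magnitudes makes the alternating algorithm of Nikolova and Tan converge linearly to a global minimizer, with its original stepsizes and initialization rule. For scalar factors, domination characterizes the regularisers for which convexity survives the addition of pixelwise weights, and the problem is NP-hard if domination is relaxed by any factor larger than one.

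## 1 Introduction

This paper concerns the recovery of two factors from measurements of their pixelwise product. The objective is

$$J(x,y)=\tfrac12\|Ax\|^2+\tfrac12\|By\|^2+H(x,y),\qquad H(x,y)=\tfrac12\|K(x\circ y)-w\|^2, \tag{1}$$

where each of $N$ pixels carries a number $x_i$ and a vector $y_i\in\mathbb R^m$, and $(x\circ y)_i=x_iy_i$. The linear operators $A$ and $B$ are injective, and the linear operator $K$ is arbitrary. One may think of $x$ as an illumination or a gain, and of $y$ as an image with $m$ channels.

For $m=1$ and $K=I$, this is the Hadamard model of Nikolova and Tan [14, Section 6] with quadratic regularisers. Their alternating block coordinate proximal forward-backward algorithm (ABC-PFB) has stepsizes that do not depend on $H$. As for related schemes [3, 15], its guarantees concern critical points, and $J$ can have $2^N$ strict local minimizers. We ask: *for which $A$ and $B$ is (1) a convex problem in the product $x\circ y$, and can ABC-PFB then be made to find the global minimum?* The first part asks when the Hadamard product of two ellipsoids,

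$$\{x\circ y \mid \|Ax\|\le1,\ \|By\|\le1\}, \tag{2}$$

is convex.

When $A$ and $B$ are multiples of the identity, (2) is a lasso or group lasso ball [9, 12, 17]. When only $B$ is diagonal, the substitution $\eta_i=x_i^2$ leads to penalties of the type studied in [13]. Hoff [9] proposed spatially coupled regularisers on both factors in order to obtain structured sparsity. For general regularisers, convexity is obtained in [2, 5] by allowing sums of many products, which changes the model.

The closest exact result comes from function theory. Jury and Martin [10] and Hartz [7, Theorem 1.3] proved that, in a normalized complete Pick space, a sum of products is a single product of no greater cost. We obtain this conclusion for real factors under a different hypothesis, which covers graph regularisers outside the Pick class (Remark 2).

Our hypothesis is that $A^{\mathrm T}A$ dominates $B^{\mathrm T}B$ in the sense of Assumption (D) below. The results are as follows.

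(a) Under domination the set (2) is convex, and $\min J$ is the value of a semidefinite program (Theorem 1 and Corollary 1).

(b) Under strict domination, the only possible nonzero critical point with $x_i\ge|y_i|$ for all $i$ is a global minimizer (Theorem 2). Folding the iterates of ABC-PFB into this cone makes them converge to it (Theorem 3). The initial threshold that gives boundedness in [14] now gives global optimality.

(c) For $m=1$, domination is necessary, up to signs and exchange of the factors, if convexity is to persist under added pixelwise weights (Theorem 4). Relaxing it by a factor $1+\varepsilon$ makes the problem NP-hard (Theorem 5).

We borrow two classical ideas. Domination comes from semigroup theory [8], where Ouhabaz [16] expressed it as the invariance of a cone. The eigenvector argument in Lemma 3 is of the Perron–Frobenius type developed in [19]. Our starting observation is that the data term respects the same cone, whatever the residual. For $m=1$, after passing to the variables $x\pm y$, Theorem 1 can also be deduced from the exact relaxations in [11, 20]. That change of variables is not available for $m\ge2$.

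**Outline of the paper** Section 2 collects facts on the ABC-PFB step and on the penalty induced on the product. Section 3 gives the assumption and the algorithm. Convexity and global convergence are proved in section 4, and section 5 treats the failure of domination.

**Notations** We set $U=\mathbb R^N$, $V=(\mathbb R^m)^N$, $u=(x,y)\in U\times V$ and $\pi(u)=x\circ y$. The norm of $\mathbb R^m$ is $|\cdot|$. Other Euclidean norms and operator norms are denoted by $\|\cdot\|$. We write $P=A^{\mathrm T}A$ and $Q=B^{\mathrm T}B$, the latter with $m\times m$ blocks $Q_{ij}$, and $E(u)=\frac12\langle x,Px\rangle+\frac12\langle y,Qy\rangle$.

## 2 Preliminaries

### 2.1 The ABC-PFB step

One iteration of ABC-PFB is the map $\mathcal Tu=(x^+,y^+)$ given by

$$x^+=\operatorname{prox}_{\tau_1H(\cdot,y)}(x-\tau_1Px),\qquad y^+=\operatorname{prox}_{\tau_2H(x^+,\cdot)}(y-\tau_2Qy).$$

Throughout, the stepsizes are those of [14]: $0<\tau_1<2/\|P\|$ and $0<\tau_2<2/\|Q\|$. The level sets of $J$ are compact because $P,Q\succ0$.

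**Lemma 1.** *There is $\lambda>0$ such that*

$$J(\mathcal Tu)\le J(u)-\lambda\|\mathcal Tu-u\|^2. \tag{3}$$

*On each level set of $J$ there is a constant $c$, independent of the stepsizes, such that*

$$\Big\|\nabla J(u)-\Big(\frac{x-x^+}{\tau_1},\frac{y-y^+}{\tau_2}\Big)\Big\|\le c\,\|\mathcal Tu-u\|. \tag{4}$$

*Proof.* By [14, Proposition 2(c)], the two half-steps decrease $J$ by at least $(1/\tau_1-\|P\|/2)\|x^+-x\|^2$ and $(1/\tau_2-\|Q\|/2)\|y^+-y\|^2$. This gives (3). The optimality conditions read

$$(x-x^+)/\tau_1=Px+\nabla_xH(x^+,y),\qquad (y-y^+)/\tau_2=Qy+\nabla_yH(x^+,y^+).$$

All the points involved lie in the level set, where $\nabla H$ is Lipschitz. This gives (4). □

### 2.2 The penalty on the product

For $z\in V$ define

$$\Omega(z)=\min\{E(u)\mid\pi(u)=z\}=\min\{\|Ax\|\,\|By\|\mid x\circ y=z\}.$$

The two expressions agree by the rescaling $(x,y)\mapsto(tx,y/t)$. The function $\Omega$ is finite and positively homogeneous. Since $E$ is coercive, the minimum is attained and $\Omega$ is lower semicontinuous. The set (2) is $\{\Omega\le1\}$, and the products of the global minimizers of $J$ are the minimizers of

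$$\Omega(z)+\tfrac12\|Kz-w\|^2. \tag{5}$$

For $r\in V$, let $M_r$ be the symmetric operator on $U\times V$ defined by

$$\tfrac12\langle u,M_ru\rangle=E(u)-\langle r,\pi(u)\rangle,\qquad (M_ru)_i=\big((Px)_i-\langle r_i,y_i\rangle,\ (Qy)_i-x_ir_i\big).$$

Set $\mathcal R=\{r\mid M_r\succeq0\}$. From the definitions,

$$r\in\mathcal R\ \Longrightarrow\ \Omega(z)\ge\langle r,z\rangle,\quad\text{with equality if and only if } z\in\pi(\ker M_r). \tag{6}$$

Thus $\mathcal R$ is bounded. It is also closed, convex and symmetric, and has $0$ in its interior.

With $r=K^{\mathrm T}(w-K\pi(u))$ one has $\nabla J(u)=M_ru$. If $u$ is a critical point, expanding the square in $H$ gives, for every $u'$,

$$J(u')-J(u)=\tfrac12\langle u'-u,M_r(u'-u)\rangle+\tfrac12\|K(\pi(u')-\pi(u))\|^2. \tag{7}$$

The threshold of [14, (25)] is here $s=J(0)=\frac12\|w\|^2$. Apply (7) at $u=0$. If $M_{K^{\mathrm T}w}\succeq0$, then $0$ is a global minimizer. Otherwise, a small multiple of any $v$ with $\langle v,M_{K^{\mathrm T}w}v\rangle<0$ provides a starting point with $J<s$.

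*Remark 1.* Injectivity rules out a degenerate case. If $\ker A$ contains a vector $x$ with no zero entry, every $z$ is of the form $x\circ y$, and $E(tx,y/t)\to0$ as $t\to\infty$. The regularisers then have no effect on $\inf J$.

## 3 The folded ABC-PFB algorithm

**Assumption (D)** $\ \|Q_{ij}\|\le-P_{ij}$ for all $i\ne j$, and $Q_{ii}\succeq P_{ii}I$ for all $i$.

**Assumption (D+)** Assumption (D) holds, and

(a) the graph whose edges are the pairs $i\neq j$ with $P_{ij}\ne0$ is connected;

(b) $\|Q_{ij}\|<-P_{ij}$ for some $i\neq j$, or $Q_{ii}\succ P_{ii}I$ for some $i$.

*Example 1.* On a connected graph with positive edge weights $\omega_{ij}$, take

$$\|Ax\|^2=\alpha\sum\omega_{ij}(x_i-x_j)^2+a\|x\|^2,\qquad \|By\|^2=\beta\sum\omega_{ij}|y_i-O_{ij}y_j|^2+b\|y\|^2,$$

where $\alpha,\beta,a,b>0$ and the $O_{ij}$ are orthogonal. For $m=2$, rotations $O_{ij}$ model fringes with a given carrier frequency. The rescaling $(tx,y/t)$ reduces to $\alpha=\beta$. Then (D) holds if $a/\alpha\le b/\beta$, and (D+) holds if this inequality is strict. For $m=1$ and $O_{ij}=1$ the factors can be exchanged, so (D) covers all values of the four parameters.

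*Example 2.* Domination does not remove local minimizers. Let $m=1$, $K=I$ and $w_i=2$ for all $i$. For real $x,y$,

$$\tfrac12(x^2+y^2)+\tfrac12(xy-2)^2=\tfrac32+q(x,y),\qquad q(x,y)=\tfrac12(x-y)^2+\tfrac12(xy-1)^2. \tag{8}$$

For $P=Q=I$, the objective therefore has $2^N$ minimizers with positive definite Hessian and value $3N/2<s$. Now let $P=I+\delta L$ and $Q=P+\delta I$, where $L$ is the Laplacian of a connected graph, so that (D+) holds. For small $\delta>0$, the implicit function theorem gives $2^N$ strict local minimizers below $s$. All are fixed points of $\mathcal T$, and by Theorem 2 at most two are global.

We work in the product of Lorentz cones

$$\mathcal C=\{(x,y)\mid x_i\ge|y_i|\ \text{for all } i\},$$

which is self-dual and contains no line. The *fold* $\Phi:U\times V\to\mathcal C$ acts pixel by pixel:

$$(\Phi u)_i=\Big(\rho_i,\ \frac{x_iy_i}{\rho_i}\Big),\qquad\rho_i=\max\{|x_i|,|y_i|\},$$

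with $(\Phi u)_i=0$ if $\rho_i=0$. It assigns the larger of the two magnitudes to the first factor. It preserves $\pi(u)$ and $\|u\|$, and it is the identity on $\mathcal C$.

**Algorithm 1** (Folded ABC-PFB)**.**
*Initialization:* $u^0$ with $J(u^0)<s$.
*Iterations:* for $k\ge0$,
$$u^{k+1}=\Phi(\mathcal Tu^k).$$

## 4 Global optimality facts

### 4.1 The cone $\mathcal C$

Set $u^\pm=\frac12(\Phi u\pm u)$, so that $u=u^+-u^-$ and $\Phi u=u^++u^-$. If $|x_i|\ge|y_i|$, then one of $u_i^+,u_i^-$ is zero and the other lies in the Lorentz cone. Otherwise, with $e=y_i/|y_i|$,

$$u_i^\pm=\tfrac12(|y_i|\pm x_i)\,(1,\pm e). \tag{9}$$

Hence $u^+$ and $u^-$ are orthogonal elements of $\mathcal C$, and $u^+$ is the projection of $u$ onto $\mathcal C$.

**Lemma 2** (Folding inequality)**.** *Let (D) hold. For all $u$ and $r$,*

$$\langle\Phi u,M_r\Phi u\rangle-\langle u,M_ru\rangle=4\langle u^+,M_ru^-\rangle\le0.$$

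*In particular $E(\Phi u)\le E(u)$ and $J(\Phi u)\le J(u)$.*

*Proof.* The equality follows from the symmetry of $M_r$. Write $u_i^+=(\alpha_i,a_i)$ and $u_i^-=(\beta_i,b_i)$. A pair $i\ne j$ contributes to $\langle u^+,M_ru^-\rangle$ the term

$$P_{ij}\alpha_i\beta_j+\langle a_i,Q_{ij}b_j\rangle\le(P_{ij}+\|Q_{ij}\|)\alpha_i\beta_j\le0.$$

The term $i=j$ vanishes except in the case (9). There it equals

$$\alpha_i\beta_i\big(P_{ii}-\langle e,Q_{ii}e\rangle\big)-\langle r_i,\alpha_ib_i+\beta_ia_i\rangle.$$

The first part is nonpositive, and $\alpha_ib_i+\beta_ia_i=0$. The last claim follows by taking $r=0$ and using $\pi(\Phi u)=\pi(u)$. □

**Lemma 3.** *Let (D+) hold. If $u\in\mathcal C\setminus\{0\}$ and $M_ru\in\mathcal C$, then $u\in\operatorname{int}\mathcal C$, $M_r\succeq0$ and $\ker M_r\subset\mathbb Ru$.*

*Proof.* Call a pixel $i$ tight if $x_i=|y_i|$, and suppose that one exists. For a tight pixel, choose a unit vector $e$ with $y_i=x_ie$. The terms in $r_i$ cancel in

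$$0\le\langle(1,-e),(M_ru)_i\rangle=x_i\big(P_{ii}-\langle e,Q_{ii}e\rangle\big)+\sum_{j\ne i}\big(P_{ij}x_j-\langle e,Q_{ij}y_j\rangle\big). \tag{10}$$

Every term on the right is nonpositive, so every term vanishes. In particular $|P_{ij}|x_j\le\|Q_{ij}\||y_j|$, so the neighbours of $i$ are tight. By connectedness all pixels are tight, and (D+)(b) then forces $x_i=0$ for some $i$. At such a pixel (10) applies to both $e$ and $-e$, which gives $x_j=0$ at its neighbours. Thus $u=0$, a contradiction. Hence $u\in\operatorname{int}\mathcal C$.

Let $\mu$ be the least eigenvalue of $M_r$. By Lemma 2, the fold of a minimizer of the Rayleigh quotient is again a minimizer, so $\mu$ has an eigenvector $v\in\mathcal C$. Since $\langle u,v\rangle>0$ and $\mu\langle u,v\rangle=\langle M_ru,v\rangle\ge0$, we get $\mu\ge0$.

Finally, let $v\in\ker M_r\setminus\{0\}$. The line $u+\mathbb Rv$ meets the boundary of $\mathcal C$ at some $u'$, and $M_ru'=M_ru\in\mathcal C$. By the first part $u'=0$, so $v\in\mathbb Ru$. □

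### 4.2 Convexity in the product

**Theorem 1.** *Let (D) hold. Then*

$$\Omega(z)=\max_{r\in\mathcal R}\langle r,z\rangle\qquad\forall\,z\in V.$$

*In particular $\Omega$ is a norm and the set (2) is convex.*

*Proof.* Denote the right-hand side by $\nu(z)$. It is a norm, and $\nu\le\Omega$ by (6).

Assume first (D+), and let $z_i\ne0$ for all $i$. By Lemma 2, the minimum defining $\Omega(z)$ is attained at some $u\in\mathcal C$. All $x_i$ are nonzero, so the derivative of $\pi$ at $u$ is onto. There is thus a Lagrange multiplier $r$ with $M_ru=0$. Lemma 3 gives $r\in\mathcal R$, and (6) gives $\Omega(z)=\langle r,z\rangle\le\nu(z)$. Such points $z$ are dense and $\Omega$ is lower semicontinuous, so $\Omega\le\nu$ everywhere.

Under (D), subtract a small $\varepsilon>0$ from every entry of $P$. The new matrix is positive definite and the new pair satisfies (D+). Its energy obeys $(1-c\varepsilon)E\le E_\varepsilon\le E$ with $c$ independent of $\varepsilon$. Hence $\mathcal R_\varepsilon\subset\mathcal R$ and

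$$(1-c\varepsilon)\Omega\le\Omega_\varepsilon=\nu_\varepsilon\le\nu.$$

Letting $\varepsilon\to0$ gives the result. □

**Corollary 1.** *Let (D) hold.*

(a) $\min J=\max\{\langle p,w\rangle-\frac12\|p\|^2\mid M_{K^{\mathrm T}p}\succeq0\}$.

(b) *For $K=I$, all global minimizers have the same product $\hat z=w-\Pi_{\mathcal R}w$, where $\Pi_{\mathcal R}$ is the projection onto $\mathcal R$. It is a 1-Lipschitz function of $w$.*

(c) *For any nondecreasing $f$ and $g$, convex or not,*
$$\inf_{x,y}\big\{f(\|Ax\|)+g(\|By\|)+H(x,y)\big\}=\inf_{a,b\ge0}\big\{f(a)+g(b)+h(ab)\big\},$$
*where $h(t)$ is the value of the convex program $\min\{\frac12\|Kz-w\|^2\mid\Omega(z)\le t\}$.*

*Proof.* Since $\Omega$ is the support function of $\mathcal R$, (a) is Fenchel duality for (5) and (b) is Moreau's decomposition. For (c), the products with $\|Ax\|\le a$ and $\|By\|\le b$ form the set $\{\Omega\le ab\}$. □

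In (a), the point $p=0$ is strictly feasible and one may impose $\|p\|\le2\|w\|$. For rational data, the ellipsoid method therefore computes $\min J$ to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$. Statement (c) confines the nonconvexity of the general regularisers of [14] to two real variables.

*Remark 2.* For an irreducible complete Pick kernel $k$, the matrix $(1/k_{ij})$ has only one positive eigenvalue, by the representation in [7, Section 2.2]. Take $P=I+\delta L$ on a cycle of four pixels and $k=P^{-1}$. As $\delta\to0$, the entries of $k$ at distances $0,1,2$ satisfy $k_0\sim1$, $k_1\sim\delta$ and $k_2\sim2\delta^2$. The two eigenvalues $1/k_0\pm2/k_1+1/k_2$ are then positive. So $k$ is not a complete Pick kernel, while Theorem 1 applies with $Q=P$.

### 4.3 The global minimizers

**Theorem 2.** *Let (D+) hold and $\min J<s$. Then $J$ has exactly one nonzero critical point $\hat u$ in $\mathcal C$. It lies in $\operatorname{int}\mathcal C$, the Hessian $\nabla^2J(\hat u)$ is positive definite, and the global minimizers of $J$ are $\hat u$ and $-\hat u$.*

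*Proof.* The fold of a global minimizer is a nonzero critical point in $\mathcal C$. Let $u$ be any such point, and set $z=\pi(u)$ and $r=K^{\mathrm T}(w-Kz)$. Then $M_ru=0$, so Lemma 3 gives $u\in\operatorname{int}\mathcal C$, $M_r\succeq0$ and $\ker M_r=\mathbb Ru$. Moreover $Kz\ne0$, because

$$\langle w-Kz,Kz\rangle=\langle r,z\rangle=E(u)>0.$$

By (7), $J(u')\ge J(u)$ for all $u'$. Equality requires $u'=tu$ and $(t^2-1)Kz=0$, that is, $u'=\pm u$. This also proves uniqueness in $\mathcal C$.

Again by (7), the Hessian form at $v=(x',y')$ is

$$\langle v,M_rv\rangle+\|K(x\circ y'+x'\circ y)\|^2.$$

The first term vanishes only for $v=tu$, where the second equals $4t^2\|Kz\|^2$. □

For $P=Q=K=I$, the estimate $\hat z$ is a soft thresholding of $w$. Under (D+), however weak the coupling between pixels, this exact sparsity is lost.

**Corollary 2.** *Let (D+) hold and $K=I$. If $w\in\mathcal R$, then $\hat z=0$. Outside $\mathcal R$, the map $w\mapsto\hat u$ is real analytic, and for almost every $w$ no $\hat z_i$ vanishes.*

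*Proof.* The first claim follows from Corollary 1(b). For $w\notin\mathcal R$ one has $\min J<s$. The implicit function theorem continues $\hat u$ as an analytic branch of critical points in $\operatorname{int}\mathcal C$, and these are global minimizers by Theorem 2.

Every $z$ equals $\hat z$ for $w\in z+\partial\Omega(z)$, so the analytic function $|\hat z_i|^2$ is not identically zero on $V\setminus\mathcal R$. If $\dim V\ge2$ this set is connected, and the zeros of $\hat z_i$ in it have measure zero. If $\dim V=1$ there are none. □

### 4.4 Convergence of the iterates

**Theorem 3.** *Let (D+) hold. The iterates of Algorithm 1 converge linearly to the global minimizer $\hat u$. After finitely many iterations the fold is inactive, and the algorithm coincides with ABC-PFB.*

*Proof.* By (3) and Lemma 2, the iterates $u^k$ with $k\ge1$ lie in the compact set $X=\mathcal C\cap\{J\le J(u^0)\}$, which does not contain $0$. By Theorem 2, $\hat u$ is the only critical point in $X$, and its Hessian is positive definite. Set $\hat J=J(\hat u)$. Taylor's formula near $\hat u$, and compactness away from $\hat u$, give constants $c_1,c_2>0$ with

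$$c_1\|u-\hat u\|^2\le J(u)-\hat J\le c_2\|\nabla J(u)\|^2\qquad\forall\,u\in X. \tag{11}$$

By (4), $\|\nabla J(u)\|\le c_3\|\mathcal Tu-u\|$ on $X$ for some $c_3>0$. Therefore, for $k\ge1$,

$$J(u^{k+1})-\hat J\le J(\mathcal Tu^k)-\hat J\le\Big(1-\frac{\lambda}{c_2c_3^2}\Big)\big(J(u^k)-\hat J\big).$$

Together with (11), this gives linear convergence of $u^k$. By (3), $\mathcal Tu^k$ also tends to $\hat u\in\operatorname{int}\mathcal C$, so it eventually lies in $\mathcal C$. □

The rate depends on the data, although the stepsizes do not. If the first factor has a positive prior mean, as an illumination does, the condition on $u^0$ can be dropped.

**Corollary 3.** *Let (D+) hold. Replace $Ax$ by $A(x-\bar x)$ in (1), and $Px$ by $P(x-\bar x)$ in $\mathcal T$, where $P\bar x$ is nonzero with nonnegative entries. Then the global minimizer is unique, and Algorithm 1 converges linearly to it from every initial point.*

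In Example 1, any positive constant $\bar x$ is allowed.

*Proof.* Up to a constant, the new objective is $J-\langle P\bar x,x\rangle$. It satisfies Lemma 1 and (7). The fold does not increase it, since no $x_i$ decreases, so it has a critical point in $\mathcal C$. Any such point satisfies $M_ru=(P\bar x,0)\in\mathcal C\setminus\{0\}$. Lemma 3 gives $u\in\operatorname{int}\mathcal C$ and $M_r\succ0$. By (7), $u$ is the unique global minimizer and has a positive definite Hessian. The proof of Theorem 3 now applies to every level set. □

The fold can also be omitted, at the price of stepsizes that depend on the data.

**Proposition 1.** *Let (D+) hold, $u^0\in\mathcal C$ and $J(u^0)<s$. For all sufficiently small $\tau_1=\tau_2=\tau$, the sequence $\mathcal T^ku^0$ converges to a global minimizer of $J$.*

*Proof.* The gradient flow $\dot u=-M_ru$ started at $u^0$, where $r=K^{\mathrm T}(w-K\pi(u))$, stays in a level set. The gradient of $\frac12\operatorname{dist}(u,\mathcal C)^2=\frac12\|u^-\|^2$ is $-u^-$. Hence, by Lemma 2,

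$$\tfrac{d}{dt}\tfrac12\|u^-\|^2=\langle u^-,M_ru^+\rangle-\langle u^-,M_ru^-\rangle\le c\|u^-\|^2.$$

By Gronwall's lemma the flow stays in $\mathcal C$, and (11) gives $J(u(t))\to\hat J$.

By Theorem 2 there is $\ell\in(\hat J,s)$ with $\{J\le\ell\}\subset\mathcal C\cup-\mathcal C$. Fix $t$ with $J(u(t))<\ell$. By (4), $\mathcal Tu=u-\tau\nabla J(u)+O(\tau^2)$ uniformly on the initial level set. The error estimate for Euler's method then gives $J(\mathcal T^ku^0)<\ell$ for $k=\lfloor t/\tau\rfloor$ and small $\tau$.

Since $\mathcal T$ is odd, the folded and unfolded sequences started at this point agree up to sign. By Theorem 3, the iterates approach $\{\hat u,-\hat u\}$. Their increments tend to zero by (3), so they converge. □

## 5 Objectives without domination

In this section $m=1$ and $K=I$.

### 5.1 Necessity of domination

Rescaling each $x_i$ and $y_i$ changes the set (2) by an invertible linear map. To study its convexity we may therefore assume that $P$ and $Q$ have the same diagonal.

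**Theorem 4.** *Let $P,Q\succ0$ have the same diagonal. Suppose that the graph whose edges are the pairs $i\neq j$ with $(P_{ij},Q_{ij})\ne(0,0)$ is connected. The following are equivalent.*

(a) *For some diagonal matrix $S$ with diagonal entries $\pm1$, either $(SPS,SQS)$ or $(SQS,SPS)$ satisfies (D).*

(b) *For every diagonal $D\succeq0$, the penalty $\Omega$ of the pair $(P+D,Q+D)$ is convex.*

(c) *For every diagonal $D\succeq0$ and every $w$, all global minimizers of the corresponding objective have the same product.*

The quantifier on $D$ is part of the statement: we do not characterize convexity for a single pair.

*Proof.* Neither $(x,y)\mapsto(Sx,Sy)$ nor the exchange of the factors changes the product. So (a) implies (b) by Theorem 1. Under (b), the function (5) is strictly convex, which gives (c).

Assume (c), fix $D$, and set $\psi=\Omega+\frac12\|\cdot\|^2$. This function is lower semicontinuous and grows superlinearly. Its convex hull at any $z$ is thus attained by a convex combination of finitely many points $z_{(j)}$ with positive weights [18, Corollary 3.47]. If $w$ is a subgradient of the hull at $z$, every $z_{(j)}$ minimizes $\psi-\langle w,\cdot\rangle$, and hence (5). By (c) they all equal $z$. So $\psi$ is convex, and so is $\Omega=\lim_{t\downarrow0}\psi(t\,\cdot)/t$. This gives (b).

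It remains to show that (b) fails when (a) fails. We construct $D$ and $r$ for which $M_r$ is positive semidefinite with a two-dimensional kernel. That negative cycles of a signed graph allow such kernels is known [1]. Here we must also control $D$ and the image of the kernel under $\pi$.

*Step 1: a signed graph.* Introduce $2N$ nodes $i\pm$ and the coordinates $\xi_{i\pm}=(x_i\pm y_i)/\sqrt2$, so that $x_iy_i=\frac12(\xi_{i+}^2-\xi_{i-}^2)$. Let $\Theta$ be the matrix of $M_r$ for the pair $(P+D,Q+D)$ in these coordinates. Its off-diagonal entries are

$$\Theta_{i\epsilon,j\eta}=\tfrac12(P_{ij}+\epsilon\eta\,Q_{ij})\quad(i\ne j),\qquad\Theta_{i+,i-}=0.$$

Its diagonal entries are $t_{i\pm}=P_{ii}+D_{ii}\mp r_i$. Through $D$ and $r$, they can be chosen freely subject to

$$t_{i+}+t_{i-}\ge2P_{ii}. \tag{12}$$

Join distinct nodes $a,b$ when $\Theta_{ab}\ne0$, and give this edge the sign of $-\Theta_{ab}$. The sign of a path or cycle is the product of its edge signs. The involution $a\mapsto\bar a$ exchanging $i+$ and $i-$ preserves edges and their signs. It fixes no node and no edge.

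Suppose that there is no negative cycle. By Harary's theorem [6], there are signs $\sigma_a$ with $\sigma_a\sigma_b\Theta_{ab}\le0$ for all $a\ne b$. Put $\kappa_i=\sigma_{i+}\sigma_{i-}$. If $P_{ij}+Q_{ij}\ne0$, then $\sigma_{i+}\sigma_{j+}=\sigma_{i-}\sigma_{j-}$. If $P_{ij}-Q_{ij}\ne0$, then $\sigma_{i+}\sigma_{j-}=\sigma_{i-}\sigma_{j+}$. In both cases $\kappa_i=\kappa_j$, so $\kappa_i$ is a constant $\kappa$ by connectedness. With $S_{ii}=\sigma_{i+}$ we obtain, for $i\neq j$,

$$S_{ii}S_{jj}(P_{ij}+Q_{ij})\le0,\qquad\kappa\,S_{ii}S_{jj}(P_{ij}-Q_{ij})\le0,$$

which is (a). So if (a) fails, there is a negative cycle. Let $Z$ be a shortest one. It has no chord, since a chord would split it into two shorter cycles, one of them negative.

*Step 2: the shape of $Z$.* Call $a\in Z$ single if $\bar a\notin Z$. If no node were single, the involution would act on $Z$ as a half-turn, because a reflection fixes a node or an edge. The two halves of $Z$ would have the same sign, and $Z$ would be positive.

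Deleting the single nodes therefore leaves a possibly empty union of paths, which the involution permutes. None is mapped to itself, since an involution of a path fixes a node or an edge. The number of paths is thus even, which leaves two cases.

- Case 1: there are at least three single nodes. Let $\Lambda=\{a,b,c\}$ consist of three of them.
- Case 2: there are exactly two single nodes. Let $\Lambda=\{a,b\}$ consist of them. Both arcs from $a$ to $b$ have interior nodes, and the involution exchanges the two interiors.

*Step 3: elimination of the other nodes.* Fix $t_0$ larger than every $P_{ii}$ and every absolute off-diagonal row sum of $\Theta$. Take diagonal entries at least $t_0$ on $Z\setminus\Lambda$, and equal to $\mu\ge t_0$ outside $Z$. The block of $\Theta$ on the complement of $\Lambda$ is then positive definite.

For $a\in\Lambda$, let $\phi^a$ equal the indicator of $a$ on $\Lambda$ and satisfy $\Theta\phi^a=0$ outside $\Lambda$. Let $\Sigma$ be the Schur complement of $\Theta$ on $\Lambda$. Then $\Theta\succeq0$ if and only if $\Sigma\succeq0$, and

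$$\ker\Theta=\Big\{\sum_{a\in\Lambda}\xi_a\phi^a\ \Big|\ (\xi_a)_{a\in\Lambda}\in\ker\Sigma\Big\}.$$

The entries $t_a$ with $a\in\Lambda$ affect only the diagonal of $\Sigma$, and can give it any value.

As $\mu\to\infty$, the $\phi^a$ and $\Sigma$ converge to the corresponding objects for the submatrix of $\Theta$ on $Z$, with $\phi^a=0$ outside $Z$. The convergence is uniform when the remaining diagonal entries range over a compact set.

In this limit, consider an arc between consecutive nodes $a,b\in\Lambda$. Since $Z$ has no chord, its interior carries a separate positive definite tridiagonal block. Let $\Delta$ be the determinant of this block, with $\Delta=1$ if the interior is empty. Cramer's rule gives two facts.

(i) The arc contributes $-\Delta^{-1}\prod(-\Theta_{pp'})$ to $\Sigma_{ab}$, the product running over its edges $pp'$.

(ii) At an interior node $p$, the number $\phi^a_p$ is nonzero and has the sign of the subarc from $a$ to $p$. Hence $\phi^a_p\phi^b_p$ has the sign of the whole arc.

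*Step 4: choice of the diagonal.* We show that, for large $\mu$, we can arrange the following property:

(∗) $\Theta\succeq0$, $\dim\ker\Theta=2$, and three of the quadratic forms $x_iy_i$ are linearly independent on $\ker\Theta$.

In Case 1, use the value $t_0$ on $Z\setminus\Lambda$. Since $Z$ is negative, (i) shows that $\Sigma_{ab}\Sigma_{bc}\Sigma_{ca}$ has a positive limit. For large $\mu$ set

$$v_a=(\Sigma_{ab}\Sigma_{ac}/\Sigma_{bc})^{1/2},\qquad v_b=\Sigma_{ab}/v_a,\qquad v_c=\Sigma_{ac}/v_a,$$

and choose the diagonal on $\Lambda$ so that $\Sigma=vv^{\mathrm T}$. The entries of $v$ have nonzero limits. On the limiting plane $v^\perp$, the linear forms $\xi_a,\xi_b,\xi_c$ are therefore pairwise independent, so their squares are linearly independent. The products at the three corresponding pixels tend to $\pm\frac12\xi_a^2$, $\pm\frac12\xi_b^2$ and $\pm\frac12\xi_c^2$, because $\bar a,\bar b,\bar c\notin Z$. Thus (∗) holds for large $\mu$.

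In Case 2, use a value $t'$ on the interior of one arc and $t''$ on the other. By (i), the limit of $\Sigma_{ab}$ is a sum of two terms of opposite signs, each tending to zero as its own parameter grows. So it takes opposite signs at the ends of some segment in $[t_0,\infty)^2$. For large $\mu$, choose $(t',t'')$ on this segment with $\Sigma_{ab}=0$, and choose $t_a,t_b$ so that $\Sigma=0$.

The kernel then consists of the vectors $\alpha\phi^a+\beta\phi^b$. In the limit, the products at the pixels of $a$ and $b$ are $\pm\frac12\alpha^2$ and $\pm\frac12\beta^2$. At the pixel of an interior node $p$, the coefficient of $\alpha\beta$ is

$$\pm(\phi^a_p\phi^b_p-\phi^a_{\bar p}\phi^b_{\bar p}).$$

By (ii) it is nonzero along the whole segment, since $p$ and $\bar p$ lie on arcs of opposite signs. Uniform convergence gives (∗) for large $\mu$.

In both cases the entries $t_a$ with $a\in\Lambda$ stay bounded while $t_{\bar a}=\mu$, and all other diagonal entries are at least $t_0$. So (12) holds for large $\mu$.

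*Step 5: conclusion.* We have found $D\succeq0$ and $r\in\mathcal R$ satisfying (∗). If $\Omega$ were convex, the set $\{z\mid\Omega(z)\le\langle r,z\rangle\}$ would be convex. By (6), this set is $\pi(\ker M_r)$. By (∗), it is the image of the nonconvex set $\{(\alpha^2,\alpha\beta,\beta^2)\mid\alpha,\beta\in\mathbb R\}$ under an injective linear map. Hence (b) fails. □

### 5.2 Hardness close to domination

**Theorem 5.** *Fix a rational $\varepsilon\in(0,1)$. Deciding whether $\min J$ is at most a given number is NP-hard, even when $w\in\{-2,2\}^N$ and $P,Q$ are strictly diagonally dominant with unit diagonals and*

$$(1+\varepsilon)P_{ij}\le Q_{ij}\le(1-\varepsilon)P_{ij}\le0\qquad\forall\,i\ne j.$$

*Proof.* We reduce from the unweighted maximum cut problem, which is NP-hard [4]. Given a graph with maximum cut $\chi$, take one pixel with $w_i=2$ for each vertex and one with $w_e=-2$ for each edge. Set $\delta=\varepsilon/(32N^3)$. For $e=\{i,j\}$ with $i<j$, put

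$$P_{ie}=P_{je}=-\delta,\qquad Q_{ie}=-(1-\varepsilon)\delta,\qquad Q_{je}=-(1+\varepsilon)\delta.$$

Complete the matrices by symmetry, with unit diagonals and zeros elsewhere. The absolute row sums of $\Gamma=(P-I)\oplus(Q-I)$ are at most $\gamma=2\delta N\le1/16$, so $\|\Gamma\|\le\gamma$. By (8),

$$J(u)=\tfrac32N+\sum_a q(x_a,w_ay_a/2)+\tfrac12\langle u,\Gamma u\rangle.$$

The middle sum vanishes at the points $u_\sigma$ given by $x_a=\sigma_a$ and $y_a=\sigma_aw_a/2$, for $\sigma\in\{\pm1\}^N$. There,

$$J(u_\sigma)=\tfrac32N+\varepsilon\delta\sum_{e=\{i,j\},\,i<j}\sigma_e(\sigma_j-\sigma_i),\qquad\text{so}\qquad\min_\sigma J(u_\sigma)=\tfrac32N-2\varepsilon\delta\chi.$$

We next bound $q$ from below. For real $x,y$, put $p=|x+y|/2$, $d=|x-y|/2$ and $\rho=\sqrt{1+d^2}$. Then $q=2d^2+\frac12(p^2-\rho^2)^2$ and $|p-1|\le|p^2-\rho^2|+d$. The squared distance from $(x,y)$ to $\{\pm(1,1)\}$ is therefore

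$$2(p-1)^2+2d^2\le4(p^2-\rho^2)^2+6d^2\le8q.$$

Given $u$, let $u_\sigma$ be a nearest one of these points and $t=\|u-u_\sigma\|$. Since $\|u_\sigma\|=\sqrt{2N}$,

$$J(u)-J(u_\sigma)\ge\frac{t^2}8-\gamma\sqrt{2N}\,t-\frac\gamma2t^2\ge\frac{t^2}{16}-\gamma\sqrt{2N}\,t\ge-8\gamma^2N=-\varepsilon\delta.$$

It follows that

$$\tfrac32N-\varepsilon\delta(2\chi+1)\le\min J\le\tfrac32N-2\varepsilon\delta\chi.$$

For an integer $n$, we thus have $\chi\ge n$ if and only if $\min J\le\frac32N-2\varepsilon\delta n$. □

The gap in this reduction is of order $\varepsilon^2/N^3$. Approximating $\min J$ to inverse polynomial accuracy is therefore NP-hard for every fixed $\varepsilon>0$, whereas for $\varepsilon=0$ it takes polynomial time by Corollary 1.
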